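# SEPARATING DISTRIBUTION-FREE AND MISTAKE-BOUND LEARNING WITH A NATURAL CONCEPT CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum proved that if one-way functions exist, some concept class over $\{0,1\}^n$ is learnable in polynomial time in the distribution-free model but not in the mistake-bound model. His class is built from a pseudorandom generator, and he asked whether any natural class is a good candidate for the same separation.

We exhibit such a class and prove the separation for it. Examples are polynomials written as arithmetic formulas, two polynomials are compared at the lexicographically first nonnegative integer point where they differ, and the concepts are the thresholds of this order. The class has VC dimension one and is properly learnable in polynomial time in the distribution-free model. If factoring Blum integers is hard, it is not learnable in the mistake-bound model, even with membership queries. On formulas in $k$ variables, every polynomial-time learner can be forced to make $n^{k-\eta}$ mistakes and queries for any fixed $k$ and $\eta>0$, while $O(n^{k+1}\log n)$ mistakes suffice.

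We also define an order on Boolean circuits whose thresholds separate the two models if any one-way function exists. So Blum's theorem holds, under its original assumption, for one explicit and properly learnable threshold class that does not depend on the one-way function.

**Key words.** Machine learning theory, mistake bounds, threshold functions, arithmetic formulas, one-way functions

**AMS subject classifications.** 68Q32, 68Q17, 94A60

## 1. Introduction.

A learner in Valiant's distribution-free (PAC) model [21] receives independent labeled examples from an unknown distribution and must classify most future examples correctly. A learner in Littlestone's mistake-bound model [17] must predict the labels of examples presented by an adversary, and may err only polynomially many times. An efficient learner of the second kind yields one of the first kind [2]. Blum [5] showed that the converse fails over $\{0,1\}^n$ if one-way functions exist, even when the mistake-bound learner may ask membership queries.

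In Blum's class, a concept is given by a key for the pseudorandom function of Goldreich, Goldwasser, and Micali (GGM) [10], and its positive examples are lists of seeds derived from that key. He called the class "very non-natural," and ended his paper by asking for a natural class that would be even a good candidate for separating the models.

Later work has shown that Blum's class is easy in further senses. It can be learned privately [7] and replicably [13], and a modification of it is easy to learn to sample [14]. The closest relative of our classes is due to Bun and Zhandry [9], who defined thresholds on the ciphertexts of an order-revealing encryption scheme. These are easy in the distribution-free model and, as observed in [7, 8], hard in the mistake-bound model. Each of these classes is defined from a cryptographic scheme. There are also lower bounds for thresholds on an *unknown* order that is accessible only through an oracle [3, 16]. We know of no earlier separation by a class whose definition is free of cryptography.

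This paper gives one. List the values of a polynomial at the nonnegative integer points in lexicographic order, and compare two polynomials as a dictionary would compare these lists. Let $\mathrm{LEX}$ be the class of thresholds of this order, where an example is a polynomial written as an $n$-bit arithmetic formula. We show unconditionally that $\mathrm{LEX}$ is properly learnable in the distribution-free model. We then show that it is not learnable in the mistake-bound model, with or without membership queries, if factoring Blum integers is hard. More generally, any weak pseudorandom function in $\mathrm{NC}^1$ suffices. For formulas in a fixed number $k$ of variables, the best exponent in the mistake bound of a polynomial-time learner lies between $k$ and $k+1$. With unlimited time, $n$ mistakes suffice for every $k$.

Naturalness is a matter of judgment. Our case for $\mathrm{LEX}$ is that it consists of the simplest kind of concept, a standard order, and the usual notation for polynomials. Cryptography enters only in the proof of hardness, as it does for Boolean formulas and finite automata [15].

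The assumption above is stronger than Blum's. Under his assumption we obtain the separation for a second explicit class, the thresholds of an order that compares Boolean circuits by their restrictions. This class is the same for every one-way function, has VC dimension one, and has a deterministic proper learner.

The idea of the lower bound is as follows. We take from Blum the device of revealing a GGM tree one leaf at a time. The target is a polynomial whose values at certain points are the leaves of the tree. The example for a leaf is a short formula that agrees with the target at *every* earlier integer point and yet does not give away that leaf. Two difficulties arise. A deep tree has no evident short formula, and a polynomial that extends a secure Boolean function may expose the key through its values at non-Boolean points. We overcome both by using a very wide tree of constant depth, with a single variable for each level. Every integer point before a given leaf then lies under a node whose seed can safely be revealed.

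## 2. Notation and background.

We write $\mathbb N=\{0,1,\ldots\}$ and $[m]=\{0,\ldots,m-1\}$. Tuples are compared lexicographically, with the first coordinate most significant.

A *concept* is a subset of $\{0,1\}^n$, and it labels an example 1 or 0 according to membership. Our concepts have descriptions of $O(n)$ bits. A class is *learnable in the distribution-free model* if some algorithm, given independent examples from any distribution labeled by any concept of the class, runs in time polynomial in $n,1/\varepsilon,1/\delta$ and with probability at least $1-\delta$ outputs a polynomial-time hypothesis of error at most $\varepsilon$. The learner is *proper* if this hypothesis belongs to the class.

Mistake-bound learning proceeds in stages. At each stage the learner receives an example, predicts its label, and is told the label. A learner with *membership queries* may instead spend the stage asking for the label of a string of its choice. Its *cost* is the number of mistakes plus the number of queries. A class is learnable in this model if some learner using polynomial time per stage has polynomially bounded cost for all targets and example sequences. No restriction is placed on how predictions are computed. Our lower bounds hold for the expected cost of randomized, non-uniform learners, against an adversary who fixes in advance the target and the example to be offered at each stage.

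By an *order* we mean a total preorder $\preceq$ on $\{0,1\}^n$, one for each $n$, so ties are allowed. Its *threshold class* consists of the empty concept and the concepts
$$c_f=\{x: x\preceq f\},\qquad f\in\{0,1\}^n.$$
These sets are nested, so the class has VC dimension one. There are at most $2^n+1$ of them, so the inefficient halving algorithm [17] makes at most $n$ mistakes.

As in [5], cryptographic assumptions concern non-uniform adversaries. In cryptographic statements and reductions, *efficient* means computable by polynomial-size circuits. A function is *negligible* if it is eventually smaller than every inverse polynomial. Two families of distributions are *indistinguishable* if every efficient test has negligible advantage in telling them apart. Seeds have length $\lambda$. We always take $n^{\Omega(1)}\le\lambda\le n$, so these terms mean the same for $\lambda$ as for $n$.

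**DEFINITION 1.** *Let $m$ be polynomially bounded in $\lambda$. A* generator with $m$ blocks *consists of a random public string $y$ and maps $G_0,\ldots,G_{m-1}:\{0,1\}^\lambda\to\{0,1\}^\lambda$, efficiently computable given $y$, with the following property. For a uniform seed $s$ independent of $y$, the tuple $(y,G_0(s),\ldots,G_{m-1}(s))$ is indistinguishable from $y$ followed by $m\lambda$ independent random bits.*

Any one-way function yields a generator with two blocks and empty $y$ [11].

The *GGM tree* of depth $k$ assigns a seed $s_w$ to each word $w$ over $[m]$ of length at most $k$. The root has the uniform seed $s$, and $s_{wb}=G_b(s_w)$. The *left nodes* of a leaf $a\in[m]^k$ are the words
$$a_1\cdots a_{j-1}b\qquad(1\le j\le k,\ \ 0\le b<a_j).$$
Let $\sigma_a$ consist of $y$, $a$, and the seeds of the left nodes of $a$. For $m=2$ this is the mirror image of an example in Blum's class.

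For $\mathrm{LEX}$ we need a generator whose output bits have small formulas.

**DEFINITION 2.** *A* shallow generator *is a family of Boolean formulas $F_\lambda(s,y)$ over $\{\wedge,\neg\}$, of size polynomial in $\lambda=|s|$, with the following property. For every polynomial $M=M(\lambda)$ there is a distribution on lists $(y_1,\ldots,y_M)$ such that, for an independent uniform $s$,
$$(y_1,\ldots,y_M,\ F_\lambda(s,y_1),\ldots,F_\lambda(s,y_M))$$
is indistinguishable from the list followed by $M$ independent random bits.*

A weak pseudorandom function that is in $\mathrm{NC}^1$ as a function of key and input together is a shallow generator, with independent random inputs as the $y_j$. For completeness we derive a shallow generator from factoring. The ideas in this derivation are due to Kearns and Valiant [15], Impagliazzo and Naor [12], and Naor and Reingold [18].

A random *Blum integer* is a product of two distinct random primes of a given length, both congruent to 3 modulo 4. We say that *factoring is hard* if every efficient algorithm factors such an integer with negligible probability. We use three known results.

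(a) Suppose factoring is hard, $N$ is a random Blum integer, and $x$ is uniform in the group $\mathrm{QR}_N$ of squares of units modulo $N$. Then for every polynomial $M$, the least significant bits of $x^{2^j}\bmod N$, $1\le j\le M$, are indistinguishable from random bits, given $N$ [6, 1, 22].

(b) Iterated multiplication of integers and division with remainder have circuits of logarithmic depth, and hence formulas of polynomial size [4].

(c) Let $H$ be a random function from $\{0,1\}^\lambda$ to a finite set $A$, with $\Pr[H(s)=H(s')]\le1/|A|$ for all $s\ne s'$. Then for uniform $s$, the pair $(H,H(s))$ is within statistical distance $(|A|/2^\lambda)^{1/2}$ of $H$ paired with an independent uniform element of $A$ [11].

**LEMMA 2.1.** *If factoring is hard, then a shallow generator exists.*

*Proof.* For $y=(N,u_1,\ldots,u_\lambda)$, let $F_\lambda(s,y)$ be the least significant bit of $\prod_i u_i^{s_i}\bmod N$, where here $s_i$ is the $i$th bit of $s$. By (b) this has polynomial-size formulas. Choose a random Blum integer $N$ whose primes have $\lfloor\lambda/6\rfloor$ bits, and independent uniform $\gamma_1,\ldots,\gamma_\lambda\in\mathrm{QR}_N$. Put
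$$y_j=(N,\ \gamma_1^{2^j}\bmod N,\ \ldots,\ \gamma_\lambda^{2^j}\bmod N).$$
Then $F_\lambda(s,y_j)$ is the least significant bit of $x^{2^j}\bmod N$, where $x=\prod_i\gamma_i^{s_i}\bmod N$.

Two distinct seeds give the same $x$ with probability $1/|\mathrm{QR}_N|$. So by (c), at a statistical cost of $2^{-\lambda/3}$, we may take $x$ to be uniform in $\mathrm{QR}_N$ and independent of the $\gamma_i$. The $y_j$ can be sampled from $N$ alone, so (a) finishes the proof. □

## 3. A natural class that separates the models.

An *arithmetic formula* is a tree with binary gates $+,-,\times$, whose leaves are variables among $X_1,\ldots,X_n$ or rational constants. We write it as an expression over a fixed finite alphabet, with subscripts, numerators and denominators in binary. We then encode each character by a fixed number of bits and pad the result to $n$ bits. A string that encodes no formula stands for the zero polynomial. We use the same letter for a string and for its polynomial.

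**DEFINITION 3.** *For polynomials $p,q\in\mathbb Q[X_1,\ldots,X_n]$, write $p\preceq q$ if $p=q$, or if $p(a)<q(a)$ at the first point $a\in\mathbb N^n$ where $p(a)\ne q(a)$. The class $\mathrm{LEX}$ is the threshold class of this order on $n$-bit formulas. The class $\mathrm{LEX}_k$ is defined in the same way, allowing only the variables $X_1,\ldots,X_k$.*

The first point exists because $\mathbb N^n$ is well-ordered and no nonzero polynomial vanishes on all of it. In one variable, we are comparing the sequences $p(0),p(1),\ldots$ and $q(0),q(1),\ldots$ in dictionary order. In two variables we read a table of values row by row, so that for instance
$$0\ \prec\ X_1(X_1-1)\ \prec\ X_1\ \prec\ X_2\ \prec\ 1.$$

An $n$-bit formula $p$ has degree at most $n$. If $R\ge2$ and $a\in\{0,\ldots,R\}^n$, then
$$|p(a)|\le R^n,\quad\text{and the denominator of }p(a)\text{ is at most }2^n.\tag{1}$$
Indeed, by induction on the formula, $|p(a)|$ is at most the product of $\max(2,|v|)$ over the values $v$ of the leaves, and the denominator of $p(a)$ divides the product of their denominators. The same bounds hold for subformulas, so $p(a)$ can be computed exactly in time polynomial in $n$ and $\log R$.

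Two polynomials may agree at infinitely many points before they first differ. Randomized identity testing lets us skip these points one variable at a time.

**Algorithm Compare**

Given: formulas $p,q$ and an auxiliary point $r\in[R]^n$.

1. Let $d=q-p$.
2. For $j=1,\ldots,n$, let $a_j$ be the least $b\in\{0,\ldots,n\}$ such that
$$d(a_1,\ldots,a_{j-1},b,r_{j+1},\ldots,r_n)\ne0.$$
If there is no such $b$, output "$p=q$" and stop.
3. Output "$p\prec q$" if $d(a)>0$, and "$q\prec p$" otherwise.

**LEMMA 3.1.** *If $r$ is uniform in $[R]^n$, then with probability at least $1-4^nn^2/R$, Compare is correct on all pairs of $n$-bit formulas simultaneously.*

*Proof.* If $d=0$ the answer is always correct. Otherwise let $a$ be the first point where $d$ is nonzero, and let $d_j$ be $d$ with its first $j$ variables set to $a_1,\ldots,a_j$. Each $d_j$ is a nonzero polynomial.

For $b<a_j$, setting $X_j=b$ in $d_{j-1}$ gives a polynomial that vanishes on $\mathbb N^{n-j}$ and is therefore zero. So $X_j-b$ divides $d_{j-1}$ for each such $b$, which gives $a_j\le n$. It follows that Compare finds $a$ unless some $d_j$ vanishes at $(r_{j+1},\ldots,r_n)$.

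A nonzero polynomial of degree at most $n$ vanishes at such a random point with probability at most $n/R$ [19, 23]. Now sum over the $n$ values of $j$ and the $4^n$ pairs. □

In particular, fixing a good $r$ gives polynomial-size circuits for the order.

**THEOREM 3.2.** *The class $\mathrm{LEX}$ is properly learnable in the distribution-free model, from $\lceil\frac1\varepsilon\ln\frac2\delta\rceil$ examples.*

*Proof.* Let $R$ be the least power of two exceeding $2\cdot4^nn^2/\delta$, and choose $r$ at random. Except with probability $\delta/2$, Compare is correct on all pairs. If the sample contains no positive example, output the empty concept. Otherwise find a largest positive example $g$ and output $c_g$, evaluated by Compare with the same $r$. The learner and the hypothesis both run in polynomial time.

Let $c_f$ be the target. The hypothesis is a subset of $c_f$, so we may assume that $c_f$ has probability at least $\varepsilon$. Let $u$ be a largest string for which $\{x:u\preceq x\preceq f\}$ has probability at least $\varepsilon$. A sample of size $\ell\ge\frac1\varepsilon\ln\frac2\delta$ misses this set with probability at most $(1-\varepsilon)^\ell\le\delta/2$. If the sample meets it, all errors lie in $\{x:u\prec x\preceq f\}$, which has probability less than $\varepsilon$. □

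The same algorithm learns $\mathrm{LEX}_k$, with a time bound that does not depend on $k$. The mistake-bound model behaves very differently.

**THEOREM 3.3.** *Suppose that factoring is hard or, more generally, that a shallow generator exists. Fix $k\ge1$ and $\eta>0$. For all sufficiently large $n$, any given polynomial-time learner for $\mathrm{LEX}_k$ or $\mathrm{LEX}$ makes at least $n^{k-\eta}$ mistakes in expectation on some target and example sequence. In particular, $\mathrm{LEX}$ is not learnable in the mistake-bound model.*

To prove this we place a GGM tree inside the order, in the following sense.

**DEFINITION 4.** *Consider a GGM tree of polynomially bounded depth. A* ladder *for this tree in an order $\preceq$ consists of a target $f\in\{0,1\}^n$ and an example $g_a\in\{0,1\}^n$ for each leaf $a$, all depending on $y$ and $s$, together with a function $\mathrm{Read}(a,h)$ with values in $\{0,1\}^\lambda\cup\{\bot\}$. We require the following for all $y$ and $s$.*

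*(i) The example $g_a$ is efficiently computable from $\sigma_a$, and $\mathrm{Read}(a,h)$ is efficiently computable from $a$ and $h$.*

*(ii) We have $g_a\preceq f$ if and only if the first bit of $s_a$ is 1.*

*(iii) If $a'<a$ are leaves and $h\in\{0,1\}^n$ satisfies $\mathrm{Read}(a',h)\ne s_{a'}$, then $h\preceq f$ if and only if $h\preceq g_a$.*

Condition (iii) says that $g_a$ can stand in for the target on any string that fails to display some earlier leaf. It will be used in Section 4.

**LEMMA 3.4.** *Suppose a shallow generator exists, and fix $k$. There is an integer $D$ such that the following holds for every fixed integer $e\ge1$. For
$$\lambda=\lfloor n^{1/(e+D)}\rfloor,\qquad m=\lambda^e,$$
some generator with $m$ blocks has a GGM tree of depth $k$ with a ladder in the order of Definition 3, for all sufficiently large $n$. The target and the examples use only $X_1,\ldots,X_k$.*

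The next lemma is essentially Blum's Compute-Forward algorithm and his unpredictability arguments [5, §§3–4], restated for $m$-ary trees.

**LEMMA 3.5.** *Consider the GGM tree, of polynomially bounded depth $k$, of a generator with $m$ blocks.*

*(i) If $a'<a$ are leaves, then $\sigma_{a'}$ and $s_{a'}$ are efficiently computable from $\sigma_a$ and $a'$.*

*(ii) For every efficient $A$ there is a negligible $\nu$ such that, for every leaf $a$,
$$\Pr[A(\sigma_a)=\text{first bit of }s_a]\le\tfrac12+\nu,\qquad \Pr[A(\sigma_a)=s_a]\le\nu.$$*

*Proof of Theorem 3.3 (assuming Lemmas 3.4 and 3.5).* Choose $e$ so that $ek/(e+D)>k-\eta$, and take the ladder of Lemma 3.4 for random $y$ and $s$. Its tree has
$$T=m^k=(1-o(1))\,n^{ek/(e+D)}$$
leaves. The adversary takes $c_f$ as the target and presents the examples $g_a$ in increasing order of $a$.

Given $\sigma_a$, we can efficiently compute all the earlier examples and their labels, by Lemma 3.5(i) and conditions (i) and (ii). We can therefore run the learner up to its prediction on $g_a$. By condition (ii), this prediction is a guess for the first bit of $s_a$. By Lemma 3.5(ii), it is wrong with probability at least $\frac12-\nu$.

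The expected number of mistakes is thus at least $T(\frac12-\nu)$, which exceeds $n^{k-\eta}$ for large $n$. Some fixed $y$ and $s$ give at least this expectation. For $\mathrm{LEX}$ the argument applies with every $k$, so no polynomial mistake bound is possible. □

We turn to the ladder itself, which is the main step.

*Proof of Lemma 3.4.* Let $F=F_\lambda$ be a shallow generator with at most $\lambda^\beta$ nodes for large $\lambda$, where $\beta$ is an integer. Put $D=\beta k+3$. Apply Definition 2 with $M=m\lambda$, and index the public list as $y_{b,i}$ for $b\in[m]$ and $1\le i\le\lambda$. Then
$$G_b(s)=(F(s,y_{b,1}),\ldots,F(s,y_{b,\lambda}))$$
defines a generator with $m$ blocks.

*Interpolation.* For each function $w:[m]\to\{0,1\}$ we construct a formula $I[w](X)$ that equals $w$ on $[m]$. It has $O(m\log m)$ nodes, and its constants have $O(\log m)$ digits. The construction is Lagrange interpolation, arranged by divide and conquer. For $j\in[m]$ put
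$$u_j=\frac{X-j}{j+1},\qquad v_j=\frac{j-X}{m-j}.$$
The product $\prod_{j<b}u_j\prod_{j>b}v_j$ vanishes on $[m]\setminus\{b\}$. At $b$ it equals $\frac{b!}{b!}\cdot\frac{(m-1-b)!}{(m-1-b)!}=1$. For an interval $J\subseteq[m]$ let
$$S_J=\sum_{b\in J}w(b)\prod_{j\in J,\ j<b}u_j\prod_{j\in J,\ j>b}v_j.$$
If $J$ is split into a lower half $J'$ and an upper half $J''$, then
$$S_J=S_{J'}\prod_{j\in J''}v_j+S_{J''}\prod_{j\in J'}u_j.$$
This step adds $O(|J|)$ nodes, so $I[w]=S_{[m]}$ is as required. We write $I[{=}c]$ and $I[{<}c]$ when $w$ is the indicator of $b=c$ or of $b<c$. When $w$ takes bit strings as values, $I[w]$ is the vector of formulas obtained coordinate by coordinate.

*The target.* Replace $u\wedge v$ by $uv$ and $\neg u$ by $1-u$ throughout $F$. The result is an arithmetic formula $\widehat F$, with at most $2\lambda^\beta$ nodes, that agrees with $F$ on Boolean inputs. For auxiliary variables $Z=(Z_1,\ldots,Z_\lambda)$, define $\Gamma=(\Gamma_1,\ldots,\Gamma_\lambda)$ by
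$$\Gamma_i(Z,X)=\widehat F\big(Z,\ I[b\mapsto y_{b,i}](X)\big).$$
Then $\Gamma(z,b)=G_b(z)$ for all $z\in\{0,1\}^\lambda$ and $b\in[m]$. Define formulas $P_k,\ldots,P_0$ by
$$P_k(Z)=\sum_{i=1}^{\lambda}2^{\lambda-i}Z_i,\qquad P_{j-1}(Z;X_j,\ldots,X_k)=P_j\big(\Gamma(Z,X_j);X_{j+1},\ldots,X_k\big).$$
The target is $f=P_0(s;X_1,\ldots,X_k)$. By induction on $j$, for every $w\in[m]^j$ we have the identity of polynomials
$$f(w,X_{j+1},\ldots,X_k)=P_j(s_w;X_{j+1},\ldots,X_k).\tag{2}$$
In particular, at a leaf $a$ the value $f(a)$ is the integer with binary expansion $s_a$.

*The examples.* Fix a leaf $a$. For $0\le j\le k$ let
$$E_j=\prod_{i=1}^{j}I[{=}a_i](X_i).$$
For $1\le j\le k$ let $W_j=I[w_j]$, where $w_j(b)=s_{a_1\cdots a_{j-1}b}$ for $b<a_j$, and $w_j(b)=0^\lambda$ for $b\ge a_j$. Put $\mu=2^{\lambda-1}-\frac12$, and define
$$g_a=\mu E_k+\sum_{j=1}^{k}E_{j-1}\cdot I[{<}a_j](X_j)\cdot P_j\big(W_j(X_j);X_{j+1},\ldots,X_k\big).\tag{3}$$
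This formula is built from $y$, $a$ and the seeds of the left nodes of $a$ alone.

*Length.* First count each interpolating formula as a single node. Then $P_k$ has $O(\lambda)$ nodes, and each substitution of $\Gamma$ multiplies the count by at most $2\lambda^\beta$. Since $k$ is fixed, $f$ and $g_a$ have $O(\lambda^{\beta k+1})$ nodes in this count. Writing out the interpolating formulas multiplies it by $O(m\log m)$, and each node takes $O(\lambda)$ bits. For large $n$ the total length is
$$O(m\lambda^{\beta k+2}\log m)\ \le\ m\lambda^{D}\ \le\ n.$$
So $f$ and $g_a$ are $n$-bit formulas.

*Agreement.* We claim that
$$g_a(x)=f(x)\ \text{ for every }x\in\mathbb N^k\text{ with }x<a,\qquad\text{and}\qquad g_a(a)=\mu.\tag{4}$$
Let $x<a$, and let $j$ be the first coordinate where they differ. Then $x_j<a_j$, so $x_1,\ldots,x_j$ lie in $[m]$, although the later coordinates need not. In (3), the summand of index $l<j$ vanishes at $x$ because $I[{<}a_l](a_l)=0$. The summands of index $l>j$ and the term $\mu E_k$ vanish because they contain the factor $I[{=}a_j](x_j)=0$. The remaining summand is $P_j(s_{x_1\cdots x_j};x_{j+1},\ldots,x_k)$, which equals $f(x)$ by (2). At $x=a$, all $k$ summands vanish and $E_k=1$. This proves (4).

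*The ladder conditions.* If $h(a,0,\ldots,0)$ is an integer in $[2^\lambda]$, let $\mathrm{Read}(a,h)$ be its $\lambda$-bit expansion. Otherwise let $\mathrm{Read}(a,h)=\bot$. Condition (i) now holds by construction.

Since $\mu$ is not an integer, (4) shows that $g_a$ and $f$ first differ at $(a,0,\ldots,0)$. Hence $g_a\preceq f$ exactly when $f(a)\ge2^{\lambda-1}$. This is condition (ii).

Finally, suppose $a'<a$ and $\mathrm{Read}(a',h)\ne s_{a'}$. Then $h$ and $f$ differ at $(a',0,\ldots,0)$, so their first difference occurs at or before that point. By (4), $f$ and $g_a$ agree up to and including that point. So $h$ compares with both in the same way, which is condition (iii). □

*Proof of Lemma 3.5.* For (i), let $j$ be the first coordinate where $a'$ and $a$ differ. The left nodes of $a'$ of depth at most $j$ are also left nodes of $a$. The deeper ones, and $a'$ itself, lie in the subtree rooted at $a'_1\cdots a'_j$. This root is a left node of $a$, so their seeds are obtained from $\sigma_a$ by applying the generator.

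For (ii) we use a hybrid argument. For $0\le j\le k$, let $H_j$ be the distribution of $(\sigma_a,s_a)$ when the tree is changed as follows. All children of the nodes of depth less than $j$ on the path to $a$ receive independent uniform seeds, and all other non-root seeds are derived from their parents as usual. Thus $H_0$ is the true distribution.

Let $j<k$. In $H_j$, the seed at $a_1\cdots a_j$ is uniform, and it is independent of $y$ and of the seeds of the left nodes of depth at most $j$. It affects $(\sigma_a,s_a)$ only through the seeds of its $m$ children. Given a challenge $(y,z_0,\ldots,z_{m-1})$, we may therefore sample those left nodes uniformly, give the $m$ children the seeds $z_b$, and derive the rest. The result is $H_j$ if the challenge comes from the generator, and $H_{j+1}$ if the $z_b$ are uniform.

Since the worst $a$ and $j$ can be wired into a distinguisher, $H_0$ and $H_k$ are indistinguishable, uniformly in $a$. In $H_k$ the seed $s_a$ is uniform and independent of $\sigma_a$, so there the two probabilities are at most $\frac12$ and $2^{-\lambda}$. □

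The exponent in Theorem 3.3 is within one of the best possible.

**THEOREM 3.6.** *For fixed $k$, the class $\mathrm{LEX}_k$ has a polynomial-time learner that makes $O(n^{k+1}\log n)$ mistakes.*

*Proof.* Let $n\ge2$. By the proof of Lemma 3.1, two distinct polynomials with $n$-bit formulas in $k$ variables first differ inside $\{0,\ldots,n\}^k$. By (1), their values on this grid have absolute value at most $n^n$, and distinct values differ by at least $4^{-n}$.

Let $\phi(p)$ be the integer whose digits in base $2(4n)^n+1$ are the numbers $\lfloor4^np(a)\rfloor+(4n)^n$, as $a$ runs through the grid in order. Then $\phi(p)$ has $O(n^{k+1}\log n)$ bits and is computable in polynomial time, and $p\preceq q$ if and only if $\phi(p)\le\phi(q)$. The learner keeps the interval of integer thresholds consistent with the labels so far, with $-1$ standing for the empty concept, and predicts with the majority. Each mistake at least halves the interval. □

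## 4. Learners that ask membership queries.

Membership queries are useless for Blum's class because the learner cannot produce a new positive example. For a threshold class it can produce many, and its queries are informative. In $\mathrm{LEX}$, for instance, it can look for the next value of the target by binary search. We show that it nevertheless cannot get ahead of an adversary who advances one leaf at each stage.

**THEOREM 4.1.** *Theorem 3.3 remains true for learners with membership queries, with cost in place of the number of mistakes.*

This follows from the next lemma, applied to the ladder and the value of $T$ in the proof of Theorem 3.3. The order has polynomial-size circuits by Lemma 3.1.

**LEMMA 4.2.** *Let an efficiently computable order have a ladder for the GGM tree of a generator. Let $T$ be polynomially bounded and at most the number of leaves, and let $a(1)<\cdots<a(T)$ be the first $T$ leaves. Suppose the target is $c_f$ and the example offered at stage $t$ is $g_{a(t)}$. Then every polynomial-time learner with membership queries has expected cost at least $T/2-o(1)$, over $y$, $s$ and its own coins.*

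*Proof.* Let $h_t$ be the string whose label is revealed at stage $t$. It is either the learner's query or the example $g_{a(t)}$. Call stage $t$ a *hit* if $\mathrm{Read}(a(t),h_t)=s_{a(t)}$.

Consider the following efficient simulation on input $\sigma_{a(t)}$. Compute $g_{a(1)},\ldots,g_{a(t)}$, using Lemma 3.5(i). Run the learner for $t-1$ stages, giving a string $h$ the label 1 exactly when $h\preceq g_{a(t)}$. Then run stage $t$ until the learner has made its query or its prediction.

Run the simulation and the real interaction with the same $y$, $s$ and coins. If a real stage $u<t$ is not a hit, then by condition (iii) the simulation's rule gives $h_u$ its true label. So by induction on $u$, if the real interaction has no hit before stage $t$, the two runs coincide up to the point where the simulation stops.

Let $A_1$ run the simulation and output $\mathrm{Read}(a(t),h_t)$. Let $A_2$ run it and output the learner's prediction at stage $t$, or 0 if that stage is a query. Let $\nu$ be a negligible function that serves for both in Lemma 3.5(ii).

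If the first real hit is at stage $t$, then $A_1$ outputs $s_{a(t)}$. This has probability at most $\nu$, so the probability of any hit in the $T$ stages is at most $T\nu$.

If there is no hit before stage $t$ and stage $t$ costs nothing, then the learner has correctly predicted the label of $g_{a(t)}$. In that case $A_2$ outputs the first bit of $s_{a(t)}$, by condition (ii). Therefore stage $t$ costs nothing with probability at most $\frac12+\nu+T\nu$. Summing over $t$, the expected cost is at least $T/2-T(T+1)\nu$. □

The ladder conditions, apart from efficiency, concern the polynomials and not the way they are written. The separation therefore carries over to other notations. For example, let the examples be square matrices whose entries are variables or rational constants, ordered by applying Definition 3 to their determinants. These polynomials have degree at most $n$ and can be evaluated in polynomial time, so Lemma 3.1 and Theorem 3.2 apply. A formula with $S$ nodes can be efficiently rewritten as the determinant of such a matrix of dimension $O(S)$ [20]. Applying Lemma 3.4 at length $\lfloor n^{1/3}\rfloor$ thus gives a ladder of $n$-bit matrices for every $k$. By Lemma 4.2, this class too is hard in the mistake-bound model with membership queries.

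## 5. Assuming only one-way functions.

An arbitrary one-way function is not known to give a shallow generator. To work with Blum's assumption we replace formulas by Boolean circuits, and identity testing by constant propagation.

We use circuits with inputs $X_1,\ldots,X_n$, the constants 0 and 1, and the if-then-else gate $\mathrm{sel}(c,u,v)$, whose value is $u$ if $c=0$ and $v$ if $c=1$. Any Boolean circuit can be put in this form with a constant-factor increase in size. An example is a list of gates padded to $n$ bits, and a malformed string stands for the constant 0.

We identify a circuit with the *term* obtained by unfolding it into a tree. The *simplification* $\langle t\rangle$ of a term leaves variables and constants unchanged, and satisfies
$$\langle\mathrm{sel}(c,u,v)\rangle=\begin{cases}\langle u\rangle&\text{if }\langle c\rangle=0,\\ \langle v\rangle&\text{if }\langle c\rangle=1,\\ \mathrm{sel}(\langle c\rangle,\langle u\rangle,\langle v\rangle)&\text{otherwise.}\end{cases}$$
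Three facts follow by induction on terms. A term without variables simplifies to its value. Replacing a subterm by one with the same simplification does not change the simplification of the whole. Substituting constants for variables and then simplifying gives the same result for $t$ as for $\langle t\rangle$.

Simplification can be carried out on the circuit, gate by gate, without increasing its size. A term also has a canonical *code*, computable in polynomial time from any circuit for it. To obtain the code, merge identical nodes from the inputs upward, and list the nodes reachable from the output in left-to-right depth-first order. We rank terms by putting 0 first, then 1, and then all other terms in the dictionary order of their codes.

For a binary word $w$ of length $j\le n$, the *restriction* $t_w$ is the simplification of $t$ after $X_1,\ldots,X_j$ are set to $w$. We list these words in postorder: the subtree of $w$ consists of the subtree of $w0$, then the subtree of $w1$, and then $w$ itself.

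**DEFINITION 5.** *For circuits $t,t'$, write $t\preceq t'$ if all their restrictions are equal, or if $t_w$ ranks below $t'_w$ at the first word $w$ where they differ. The class $\mathrm{RES}$ is the threshold class of this order.*

This is the dictionary order on truth tables, with the partly evaluated circuits included as extra entries. These entries are what make the first difference easy to find.

**THEOREM 5.1.** *The class $\mathrm{RES}$ is properly learnable in the distribution-free model by a deterministic algorithm, from $\lceil\frac1\varepsilon\ln\frac1\delta\rceil$ examples. If one-way functions exist, it is not learnable in the mistake-bound model, even with membership queries.*

*Proof.* By the third fact above, if $t_w=t'_w$ then $t$ and $t'$ agree throughout the subtree of $w$. So if they agree at the empty word, they are tied. Otherwise start at the empty word and repeat the following step. From $w$, move to $w0$ if the restrictions differ there, and otherwise to $w1$ if they differ there. Stop if neither move is possible. At all times the restrictions differ at $w$ and agree at every word before the subtree of $w$, so we stop at the first difference. The order is thus computable in deterministic polynomial time, and the proof of Theorem 3.2 gives the learner.

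For the lower bound, take a generator with two blocks and empty $y$, and its tree of depth $k=\lambda$. Let $G_{b,i}(Z)$ be a circuit for the $i$th bit of $G_b(Z)$. Define
$$P_k(Z)=\mathrm{sel}\big(X_{k+1},Z_1,\ \mathrm{sel}(X_{k+2},Z_2,\ \ldots\ \mathrm{sel}(X_{k+\lambda},Z_\lambda,0)\ldots)\big).$$
Obtain $P_{j-1}(Z)$ from $P_j(Z)$ by simultaneously replacing each $Z_i$ with $\mathrm{sel}(X_j,G_{0,i}(Z),G_{1,i}(Z))$. Note that $P_j$ does not contain $X_1,\ldots,X_j$. The target is $f=P_0(s)$.

If $Z$ is set to a seed $z$ and $X_j$ to a bit $b$, the terms just substituted have no variables, and so they simplify to the bits of $G_b(z)$. By induction on $j$, therefore,
$$f_w=\langle P_j(s_w)\rangle\qquad\text{for all }w\in\{0,1\}^j,\ j\le k.\tag{5}$$
In particular, for a leaf $a$, the restriction of $f$ at the word $a1^{i-1}0$ is the $i$th bit of $s_a$. Let $\mathrm{Read}(a,h)$ be the list of the restrictions of $h$ at these $\lambda$ words if they are all constants, and $\bot$ otherwise.

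For a leaf $a$, let $g_a=Q_0$, where $Q_k=X_{k+2}$ and
$$Q_{j-1}=\begin{cases}\mathrm{sel}\big(X_j,\ P_j(s_{a_1\cdots a_{j-1}0}),\ Q_j\big)&\text{if }a_j=1,\\ \mathrm{sel}(X_j,\ Q_j,\ 0)&\text{if }a_j=0.\end{cases}$$
Since circuits may share gates, $f$ and $g_a$ can be written with at most $\lambda^D$ bits, for some constant $D\ge2$ and all large $\lambda$. Take $\lambda=\lfloor n^{1/D}\rfloor$. The circuit $g_a$ is built from $\sigma_a$ alone, so condition (i) of Definition 4 holds.

By (5), $g_a$ and $f$ have the same restriction at every left node of $a$, and hence throughout the subtrees of these nodes. These subtrees contain exactly the words that come before the subtree of $a$.

Next in the list are the subtrees of $a00$ and $a01$. On both, every restriction of $f$ is the first bit of $s_a$. Every restriction of $g_a$ is 0 on the first and 1 on the second. So $g_a\prec f$ if this bit is 1, and $f\prec g_a$ if it is 0. This is condition (ii).

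If $a'<a$ and $\mathrm{Read}(a',h)\ne s_{a'}$, then $h$ and $f$ differ at some word in the subtree of $a'$. Their first difference therefore comes before the subtree of $a$, in the part of the list where $f$ and $g_a$ agree. This gives condition (iii).

The tree has $2^\lambda$ leaves, so Lemma 4.2 applies with every polynomial $T$. No polynomial-time learner can therefore have polynomially bounded cost. □

## 6. Conclusion.

A distribution-free learner for thresholds needs only to compare examples. A mistake-bound learner needs some substitute for binary search. We have shown that for polynomials in lexicographic order, comparison is easy and, if factoring is hard, no such substitute exists. With $k$ variables, no polynomial-time learner does much better than writing out the table of values and searching it. For the order on circuits, any one-way function gives the separation. Since $\mathrm{RES}$ is a fixed class, an efficient mistake-bound learner for it would rule out one-way functions altogether.

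Several questions remain. We do not know whether one-way functions alone make $\mathrm{LEX}$ hard, or where the true exponent for $\mathrm{LEX}_k$ lies between $k$ and $k+1$. Our lower bound for $\mathrm{LEX}$ is superpolynomial, and it would be interesting to obtain a bound of $2^{n^{\Omega(1)}}$ from a suitably strong assumption. Finally, the examples in both of our classes are short descriptions of very large tables. It remains open whether the models can be separated by a familiar class whose examples are plain vectors of attributes.

## REFERENCES

[1] W. Alexi, B. Chor, O. Goldreich, and C. P. Schnorr, *RSA and Rabin functions: Certain parts are as hard as the whole*, SIAM J. Computing, 17 (1988), pp. 194–209.

[2] D. Angluin, *Queries and concept learning*, Machine Learning, 2 (1988), pp. 319–342.

[3] I. Attias, S. Hanneke, and A. Ramaswami, *Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning*, Advances in Neural Information Processing Systems, 2025.

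[4] P. W. Beame, S. A. Cook, and H. J. Hoover, *Log depth circuits for division and related problems*, SIAM J. Computing, 15 (1986), pp. 994–1003.

[5] A. L. Blum, *Separating distribution-free and mistake-bound learning models over the Boolean domain*, SIAM J. Computing, 23 (1994), pp. 990–1000.

[6] L. Blum, M. Blum, and M. Shub, *A simple unpredictable pseudo-random number generator*, SIAM J. Computing, 15 (1986), pp. 364–383.

[7] M. Bun, *A computational separation between private learning and online learning*, Advances in Neural Information Processing Systems, 2020.

[8] M. Bun, A. Cohen, and R. Desai, *Private PAC learning may be harder than online learning*, arXiv:2402.11119, 2024.

[9] M. Bun and M. Zhandry, *Order-revealing encryption and the hardness of private learning*, Theory of Cryptography Conference, 2016.

[10] O. Goldreich, S. Goldwasser, and S. Micali, *How to construct random functions*, Journal of the ACM, 33 (1986), pp. 792–807.

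[11] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, *A pseudorandom generator from any one-way function*, SIAM J. Computing, 28 (1999), pp. 1364–1396.

[12] R. Impagliazzo and M. Naor, *Efficient cryptographic schemes provably as secure as subset sum*, Journal of Cryptology, 9 (1996), pp. 199–216.

[13] A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou, *On the computational landscape of replicable learning*, arXiv:2405.15599, 2024.

[14] A. Kalavasis, S. Li, and M. Zampetakis, *PAC learning to sample: On computational aspects of language generation*, arXiv:2611.33464, 2026.

[15] M. Kearns and L. G. Valiant, *Cryptographic limitations on learning Boolean formulae and finite automata*, Journal of the ACM, 41 (1994), pp. 67–95.

[16] X. Li, *An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order*, arXiv:2609.10196, 2026.

[17] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

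[18] M. Naor and O. Reingold, *Synthesizers and their application to the parallel construction of pseudo-random functions*, Journal of Computer and System Sciences, 58 (1999), pp. 336–375.

[19] J. T. Schwartz, *Fast probabilistic algorithms for verification of polynomial identities*, Journal of the ACM, 27 (1980), pp. 701–717.

[20] L. G. Valiant, *Completeness classes in algebra*, Proceedings of the Eleventh Annual ACM Symposium on Theory of Computing, pp. 249–261, 1979.

[21] L. G. Valiant, *A theory of the learnable*, Communications of the ACM, 27 (1984), pp. 1134–1142.

[22] U. V. Vazirani and V. V. Vazirani, *Efficient and secure pseudo-random number generation*, Proceedings of the 25th Annual Symposium on Foundations of Computer Science, pp. 458–463, 1984.

[23] R. Zippel, *Probabilistic algorithms for sparse polynomials*, Proceedings of EUROSAM, pp. 216–226, 1979.
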